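# Confidence Is Not Free under the Growth Condition: A $\log^2\kappa$ Lower Bound, Nearly Attained on Quadratics

Claude

*Autonomous unpublished manuscript*

## Abstract

When the variance of a stochastic gradient is at most $\sigma_1^2\|\nabla f(x)\|^2$, methods such as SVRG-SO converge linearly on smooth, strongly convex objectives. We ask how many samples are needed to reduce an initial gap $\Delta$ to $\varepsilon$ with probability $1-\delta$, in high dimension, when each sample is queried at points chosen before it is drawn. Let $\sigma_1\ge1$, let the condition number $\kappa$ be large, and suppose that $2\log\kappa\le\log(\Delta/\varepsilon)\le\kappa$ and $\log16\le\log(1/\delta)\le\sqrt\kappa\,\log\kappa\,\log(\Delta/\varepsilon)$. We prove that for quadratic objectives the answer is

$$(1+\sigma_1^2)\left(\sqrt\kappa\,\log\frac{\Delta}{\varepsilon}+\log^2\kappa\,\log\frac1\delta\right)$$

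up to powers of $\log\log\kappa$. The lower bound rules out the natural additive formula for smooth, strongly convex optimization. It also shows that a failure probability decaying exponentially at a speed independent of $\kappa$ forces the exponent of $\kappa$ in the convergence rate strictly above $1/2$. The upper bound, which we prove only for quadratics, lowers the coefficient of $\log(1/\delta)$ from $\sqrt\kappa$ to nearly $\log^2\kappa$.

## 1 INTRODUCTION

We study the stochastic optimization problem

$$\underset{x\in\mathbb R^d}{\text{minimize}}\ f(x):=\mathbb E_\xi[F(x,\xi)].\tag{SO}$$

Sahoo [Sah22] analysed SVRG-SO, a streaming form of SVRG, under weak hypotheses. Only the mean $f$ is smooth and strongly convex, and the samples need only be differentiable and satisfy a variance bound. Under the growth condition, the expected error decays geometrically. Markov's inequality then gives an exponentially small failure probability as well. We ask how far the convergence rate and the failure probability can be improved together.

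Each is understood separately. Write $\rho=1+\sigma_1^2$. Accelerated stochastic methods reach expected error $\varepsilon$ with $\mathcal O(\rho\sqrt\kappa\log(\Delta/\varepsilon))$ samples [VBS19, GSW24]. An oracle that returns zero with probability $1-1/\rho$ shows that this is optimal. For $\sigma_1\ge1$, it also shows that $\Omega(\rho\log(1/\delta))$ samples are needed. One might expect the sum of these two bounds to be attainable.

We show that it is not. When the two terms balance, every method loses a factor of nearly $\log^2\kappa$, even on quadratics. We then give a method for quadratics that loses no more, up to powers of $\log\log\kappa$.

### 1.1 Notation and Preliminaries

**Gradient Noise.** The bound $\mathbb E\|\nabla F(x,\xi)-\nabla f(x)\|^2\le\sigma_0^2+\sigma_1^2\|\nabla f(x)\|^2$ is called the Growth Condition (GC) when $\sigma_0=0$, and the Weak Growth Condition otherwise. We work under GC, so the lower bound applies to both.

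High-probability acceleration without light tails has been obtained by proximal boosting [DDXZ21] and by clipping [SDG+23], recently also for state-dependent noise [LDG26, NSC+26]. In the accelerated guarantees known to us under GC, the coefficient of $\log(1/\delta)$ is at least of order $\sqrt\kappa$.

Among lower bounds, [MRJ21] relates rate and variance for particular momentum methods, and [vP26] bounds failure exponents in non-smooth optimization. Closest to our construction is the work on adversarial relative gradient errors [VG26]. We claim no novelty for the principle that such errors obstruct acceleration. Our oracle is unbiased and does permit acceleration in expectation, so the obstruction appears only in the tail.

Throughout, $\|\cdot\|$ is the Euclidean norm and $x^*$ minimizes $f$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. We abbreviate

$$\kappa=\frac L\mu,\qquad \ell=\log\frac\Delta\varepsilon,\qquad K=\log\frac1\delta,\qquad\Lambda=\log\kappa,\qquad\lambda=\log\log\kappa .$$

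**Table 1:** Samples for error $\varepsilon$ with probability $1-\delta$ under GC, in the parameter range of Corollary 1. The first two rows use Markov's inequality.

| Result | Objective | Samples |
|---|---|---|
| SVRG-SO [Sah22] | smooth, strongly convex | $\mathcal O(\rho\kappa^3(\ell+K))$ |
| Accelerated SGD [VBS19, GSW24] | smooth, strongly convex | $\mathcal O(\rho\sqrt\kappa(\ell+K))$ |
| Algorithm 1 | quadratic | $\mathcal O(\rho(\lambda\sqrt\kappa\,\ell+\lambda^3\Lambda^2K))$ |
| Lower bound | quadratic | $\Omega(\rho(\sqrt\kappa\,\ell+\lambda^{-2}\Lambda^2K))$ |

## 2 MAIN RESULTS

An *instance* is a problem (SO), in any finite dimension, that satisfies the following assumptions.

**Assumption 1** (Objective). *The function $f$ is $L$-smooth and $\mu$-strongly convex, and $f(0)-f(x^*)\le\Delta$.*

**Assumption 2** (Unbiased Gradients). *Each $F(\cdot,\xi)$ is differentiable, and $\mathbb E\nabla F(x,\xi)=\nabla f(x)$ for all $x$.*

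**Assumption 3** (Growth Condition). *For all $x$, $\mathbb E\|\nabla F(x,\xi)-\nabla f(x)\|^2\le\sigma_1^2\|\nabla f(x)\|^2$.*

An *$N$-sample method* runs for $N$ rounds and then outputs a point $\hat x$. In each round it chooses finitely many points. A fresh $\xi$ is then drawn, and the method receives the values and gradients of $F(\cdot,\xi)$ at those points. The number of points per round may have any bound that is independent of $d$. The method may be randomized, and it knows $L,\mu,\sigma_1,\Delta,\varepsilon,\delta$.

**Remark 1.** *SVRG-SO is such a method, with at most two points per round. The model does not allow a method to return to an old sample.*

**Remark 2.** *A quadratic instance is one whose mean $f$ is quadratic. Its sample functions may be non-quadratic and non-convex.*

Both bounds use a difference operator of order slightly below two. For $0<\beta\le1/10$ and $0<\nu\le1/4$, define $s$, $(c_k)$ and $q\in(0,1)$ by

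$$s=1-\beta,\qquad(1-z)^{2s}=\sum_{k\ge0}c_kz^k,\qquad(1-q)^{2s}=\nu q.\tag{1}$$

Algorithm 1 uses this operator in place of the second difference of a momentum method. The subroutine Probe computes an approximate proximal point. The subroutine Audit checks that the true gradients at a block of earlier points are not much larger than reported. The subroutines and parameters are specified in Appendix D.

**Algorithm 1** Audited fractional momentum

Start with $t=0$, $x_0=0$ and an empty list. While the list has fewer than $T$ entries, do the following.

1. Compute $\bar x=\mathrm{Probe}(x_t)$, $u=x_t-\bar x$ and $r=\|u\|+\gamma q^t$. Append $(\bar x,u,r)$ as an entry of step $t$, with weight $(\gamma q^t/r)^p$.
2. If the weights of step $t$ sum to at least $1$, let $\hat u_t$ be the weighted mean of its vectors $u$. Set
$$x_{t+1}=q(\nu x_t-\hat u_t)-\sum_{k=1}^tc_kq^kx_{t+1-k},$$
and increase $t$ by one.
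3. For $j=0,1,\dots$, as long as $2^j$ divides the length of the list, audit the last $2^j$ entries. At the first rejection, delete these entries, restore the state held before they were created, and return to line 1.

Output $x_t$.

### 2.1 Complexity Analysis

The following lemma contains the two properties of (1) that we need. Part (i) gives a quadratic that is a zero-chain up to relative error $\mathcal O(\beta)$. Part (ii) says that the recursion amplifies errors by roughly $1/\beta$, even in norms close to $\ell^1$. All proofs are in the appendix.

**Lemma 1.** *(i) Let $H$ be the convolution operator on $\ell^2(\mathbb Z)$ with symbol $|1-e^{i\omega}|^{2s}$. Let $P_t$ project onto the coordinates $|j|\le t$, and let $w_j=q^j\mathbf 1\{j\ge0\}$. If $t\ge0$ and $y=P_ty$, then $g=(H+\nu)(y-w)$ satisfies*

$$\|(I-P_{t+1})g\|\le5\beta\|P_{t+1}g\|.$$

*(ii) Let $\mathsf M$ be a symmetric matrix with spectrum in $[2\nu,1]$. Let $1<p<2$ and $p'=p/(p-1)$. Suppose that absolutely summable vector sequences $(y_t)_{t\le n}$ and $(E_t)_{t<n}$ satisfy*

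$$\sum_{k\ge0}c_ky_{t+1-k}+(\mathsf M-\nu)y_t=-E_t\qquad\text{for all integers }t<n.\tag{2}$$

*Then, for an absolute constant $C\ge1$,*

$$\sum_{t\le n}\|\mathsf My_t\|^p\le\Gamma^p\sum_{t<n}\|E_t\|^p,\qquad\Gamma=\frac C\beta\sqrt{p'\log(1/\beta)}.$$

**Theorem 1** (rate against confidence). *Let $\kappa\ge17$, $\sigma_1>0$ and $0<\beta\le1/200$. For every $N$-sample method there is a quadratic instance, in sufficiently high dimension, on which*

$$\mathbb P\left[f(\hat x)-f(x^*)\ge\frac{\Delta}{36\kappa}\exp\left(-\frac{320N}{\rho\,\kappa^{(1+\beta)/2}}\right)\right]\ge\frac14\exp\left(-\frac{80000\,\beta^2N}{\sigma_1^2}\right).\tag{3}$$

*The instance has only four sample functions, all continuously differentiable.*

**Theorem 2** (quadratic objectives). *Let $\kappa$ exceed an absolute constant, let $\sigma_1\ge0$, and suppose that $2\Lambda\le\ell\le\kappa$ and $1\le K\le\kappa^2$. On every quadratic instance, Algorithm 1 returns $\hat x$ with $f(\hat x)-f(x^*)\le\varepsilon$ with probability at least $1-\delta$. It evaluates one gradient per sample, and the number of samples is always*

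$$\mathcal O\left(\rho\left(\lambda\sqrt\kappa\,\ell+\lambda^3\Lambda^2K\right)\right).$$

**Corollary 1.** *Let $\kappa$ exceed an absolute constant. Suppose that $\sigma_1\ge1$, $2\Lambda\le\ell\le\kappa$ and $\log16\le K\le\sqrt\kappa\,\ell\Lambda$. Let $N^*$ be the least $N$ for which some $N$-sample method has error at most $\varepsilon$ with probability at least $1-\delta$ on all quadratic instances. Then*

$$\rho\left(\sqrt\kappa\,\ell+\lambda^{-2}\Lambda^2K\right)\lesssim N^*\lesssim\rho\left(\lambda\sqrt\kappa\,\ell+\lambda^3\Lambda^2K\right).$$

**Discussion.** In the range of Corollary 1, and ignoring powers of $\lambda$, confidence costs nothing on quadratics until $K$ reaches $\sqrt\kappa\,\ell/\log^2\kappa$. Markov's inequality gives this only until $K$ reaches $\ell$. At $K=\sqrt\kappa\,\ell$, the additive formula is too small by a factor $(\log\kappa)^{2+o(1)}$.

Theorem 1 also gives a polynomial separation. Suppose a method guarantees failure probability below $\frac14e^{-aN/\sigma_1^2}$, where $a\in(0,1]$ is independent of $\kappa$. Taking $\beta=\sqrt{a/80000}$ shows that its guaranteed linear rate is $\mathcal O(\rho^{-1}\kappa^{-1/2-\sqrt a/600})$ per sample.

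The square in $\log^2\kappa$ has a simple source. An unbiased oracle can conceal a relative bias $\beta$ by correcting it with probability of order $\beta^2/\sigma_1^2$. While no correction arrives, the method is slowed by a factor $\kappa^{\beta/2}$. This factor starts to matter at $\beta\asymp1/\log\kappa$.

## 3 CONCLUSION

Under the growth condition, the optimal convergence rate and the optimal failure exponent cannot be attained together. For quadratics, we determined the sample complexity in the range of Corollary 1 up to powers of $\log\log\kappa$. The lower bound applies to the whole smooth, strongly convex class. The upper bound uses the linearity of $\nabla f$, and we do not prove it for other objectives or for $\sigma_0>0$.

## A Preliminaries

Symbols introduced in Appendices B–D are local to the appendix in which they appear.

The coefficients $c_k$ are real and absolutely summable. For $0<\omega<2\pi$ we have $1-e^{i\omega}=2\sin(\omega/2)e^{i(\omega-\pi)/2}$. Hence

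$$\psi(\omega):=-e^{-i\omega}(1-e^{i\omega})^{2s}=(2\sin(\omega/2))^{2s}\,e^{i\beta(\pi-\omega)}.\tag{4}$$

Equation (1) gives $1-q\le\sqrt\nu\le1/2$, and therefore

$$(\nu/2)^{1/(2s)}\le1-q\le\log(1/q)\le2\nu^{1/(2s)}.\tag{5}$$

We also use three standard facts.

**(F1)** If $v$ independent trials each fail with probability at most $0.0045$, then at least half fail with probability at most $2^v(0.0045)^{v/2}\le e^{-2v}$.

**(F2)** The *robust centre* of a list of vectors is a member that minimizes the radius of a ball around it containing more than half of the list [NY83]. If more than half of the list lies within $r$ of a vector $g$, then the centre lies within $3r$ of $g$. Indeed, the minimal radius is at most $2r$, and the two majorities intersect.

**(F3)** Suppose that at most $n$ nonnegative variables are generated sequentially, with $\mathbb E[e^{X_i}\mid\text{past}]\le4$. Then $\mathbb P[\sum_iX_i>2n+T]\le e^{-T}$, by Markov's inequality applied to $e^{\sum_iX_i}$.

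## B Proof of Lemma 1

### B.1 The Approximate Chain

Define $(Ay)_j=-\sum_{k\ge0}c_ky_{j-1+k}$. The operators $A$, $A^\top$ and $H$ have symbols $\psi$, $\bar\psi$ and $|\psi|$. By (4), $\big|\psi-|\psi|\big|\le\pi\beta|\psi|$. Parseval's identity therefore shows that both $(A+\nu)(y-w)$ and $(A^\top+\nu)(y-w)$ lie within $\pi\beta\|g\|$ of $g$.

For $j\ge1$, equation (1) gives

$$((A+\nu)w)_j=-q^{j-1}(1-q)^{2s}+\nu q^j=0.$$

Since $y$ vanishes for $j>t$, the vector $(A+\nu)(y-w)$ vanishes for $j>t+1$. Since $y-w$ vanishes for $j<-t$, the vector $(A^\top+\nu)(y-w)$ vanishes for $j<-t-1$. Thus

$$\|(I-P_{t+1})g\|^2\le2\pi^2\beta^2\left(\|P_{t+1}g\|^2+\|(I-P_{t+1})g\|^2\right).$$

Rearranging and using $\beta\le1/10$ proves (i).

### B.2 The Error Amplification

For $0<h\le1$, consider

$$R_h(z)=\frac{hz}{(1-z)^{2s}+hz}.$$

**No poles in the disc.** At $z=e^{i\omega}$ the denominator equals $z(h-\psi(\omega))$. For every $\beta\in(0,1/2]$, formula (4) shows that $\psi$ is positive only at $\omega=\pi$, where it is at least $2$. So the denominator has no zero on the unit circle, and its winding number does not depend on $\beta\in(0,1/2]$. At $\beta=1/2$ it equals $1-(1-h)z$, whose winding number is zero. Hence $R_h(z)=\sum_{t\ge1}k_h(t)z^t$ is analytic in the disc and continuous on its closure.

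**A decreasing majorant.** Put $R(\omega)=R_h(e^{i\omega})=h/(h-\psi(\omega))$ and $\omega_0=h^{1/(2s)}\le1$. By symmetry it suffices to consider $0<\omega\le\pi$. There $v:=|\psi|/h\asymp(\omega/\omega_0)^{2s}$, and (4) gives $|\psi'|\lesssim|\psi|/\omega$ and $|\psi''|\lesssim|\psi|/\omega^2$. With $D=|1-ve^{i\beta(\pi-\omega)}|$, we obtain

$$|R|=D^{-1},\qquad|R''|\lesssim\omega^{-2}\left(vD^{-2}+v^2D^{-3}\right).$$

We integrate over three regions.

- If $v\le1/2$, then $D\asymp1$ and $\omega\lesssim\omega_0$. Since $2s\ge1.8$, the integrals of $|R|$ and $|R''|$ are $\mathcal O(\omega_0)$ and $\mathcal O(1/\omega_0)$.
- If $v\ge3/2$, then $D\asymp v$ and $\omega\gtrsim\omega_0$. The same bounds hold.
- If $1/2<v<3/2$, then $\omega<\pi/2$, $\omega\asymp\omega_0$, $dv/d\omega\asymp1/\omega_0$ and $D\gtrsim|v-1|+\beta$. The integrals are $\mathcal O(\omega_0\log(1/\beta))$ and $\mathcal O(1/(\omega_0\beta^2))$.

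Since $2s>1$, the periodic function $R'$ is absolutely continuous, including at $\omega=0$. Bounding the Fourier coefficients directly, and after two integrations by parts, gives

$$|k_h(t)|\lesssim\min\left\{\omega_0\log(1/\beta),\ \frac1{\omega_0\beta^2t^2}\right\}.$$

This majorant is nonincreasing on $t\ge0$. Its sum is at most a number $B\lesssim\beta^{-1}\sqrt{\log(1/\beta)}$ that does not depend on $h$.

**Vector sequences.** Work in an eigenbasis of $\mathsf M$, with eigenvalues $m_i$. Put $h_i=m_i-\nu$ and $k_i=k_{h_i}$. Extend $E_t$ by zero for $t\ge n$. All convolutions converge absolutely, so we may invert (2) to get

$$(\mathsf My_t)_i=-\frac{m_i}{h_i}\sum_{j\ge1}k_i(j)(E_{t-j})_i\quad(t\le n),\qquad\frac{m_i}{h_i}\le2.$$

It remains to bound the operator $\mathcal K$ that convolves coordinate $i$ with $k_i$. We use the duality argument of [FS71].

For a nonnegative sequence $b$, let $b^*_t=\sup_{m\ge1}m^{-1}\sum_{0\le j<m}b_{t-j}$. The Hardy–Littlewood inequality [HL30] states that $\|b^*\|_r\le\frac r{r-1}\|b\|_r$ for $r>1$. The decreasing majorant gives $\sum_j|k_i(j)|b_{t-j}\le Bb^*_t$. Let $r$ be conjugate to $p'/2$. By Cauchy–Schwarz and then Hölder,

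$$\begin{aligned}\sum_tb_t\|(\mathcal K^\top z)_t\|^2&\le B\sum_{t,i,j}b_t|k_i(j)|\,(z_{t+j})_i^2\\&\le B^2\sum_tb^*_t\|z_t\|^2\le\frac{B^2p'}2\|b\|_r\|z\|_{p'}^2.\end{aligned}$$

Taking the supremum over $\|b\|_r\le1$ shows that $\mathcal K^\top$ has norm at most $B\sqrt{p'/2}$ on $\ell^{p'}(\mathbb Z;\mathbb R^d)$. The operator $\mathcal K$ has the same norm on $\ell^p(\mathbb Z;\mathbb R^d)$, which proves (ii). □

## C Proof of Theorem 1

The objective is a fractional version of Nesterov's chain [Nes04]. We hide it by a random rotation, as in [WS16]. Bernoulli rescaling and smooth progress indicators are adapted from [ACD+23].

### C.1 The Objective

Set $\nu=4/(\kappa-1)$, and take $H$ and $w$ from Lemma 1. Since $0\preceq H\preceq4$, the spectrum of $H+\nu$ lies in $[\nu,\kappa\nu]$. Rescaling the argument and the values of $F$ preserves $\kappa$ and $\sigma_1$. We may therefore assume $\mu=\nu$ and $\Delta=\kappa\nu\|w\|^2/2$. Define

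$$p_1=\left(1+\frac{\sigma_1^2}8\right)^{-1},\qquad p_2=\left(1+\frac{\sigma_1^2}{2(200\beta)^2}\right)^{-1},\qquad T=\lfloor2p_1N\rfloor,$$

and put $r=\|(I-P_T)w\|=q^{T+1}\|w\|$.

Let $Q(y)=\frac12\langle y-w,(H+\nu)(y-w)\rangle$, and let $y^M$ minimize $Q$ on the range of $P_M$. Then $\frac\nu2\|y^M-w\|^2\le Q(P_Mw)\to0$. Fix $M\ge T+2$ with $\|y^M-w\|\le r/4$, and identify the range of $P_M$ with $\mathbb R^{2M+1}$.

For a matrix $U$ with orthonormal columns $u_{-M},\dots,u_M\in\mathbb R^d$, define

$$\phi(y)=\tfrac12\langle y,Hy\rangle-\langle(H+\nu)w,y\rangle,\qquad f(x)=\phi(U^\top x)+\tfrac\nu2\|x\|^2.$$

Equivalently, $f(x)=Q(U^\top x)-Q(0)+\frac\nu2\|x-UU^\top x\|^2$. Thus $f$ satisfies Assumption 1, and $x^*=Uy^M$.

Put $\tau=\beta\nu q^{T+1}/10$ and $S(x)=(\|w\|^2+\|x\|^2)^{1/2}$. We claim that

$$\|(I-P_T)U^\top x\|\le3\tau S(x)\quad\Longrightarrow\quad\|x-x^*\|\ge\frac r3\ \text{ and }\ \tau S(x)\le\beta\|\nabla f(x)\|.\tag{6}$$

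To see this, let $D=\|x-x^*\|$. Then $S(x)\le3\|w\|+D$, and so

$$D\ge\frac{3r}4-3\tau S(x)\ge\frac r2-3\tau D.$$

Hence $D\ge r/3$. It follows that $S(x)\le10Dq^{-T-1}$, so $\tau S(x)\le\beta\nu D\le\beta\|\nabla f(x)\|$.

### C.2 The Sample Functions

Fix a nondecreasing $C^1$ function $\chi$ that equals $0$ on $[0,1]$ and $1$ on $[2,\infty)$, with $\chi'\le2$. Write $y=U^\top x$, $z=y/(\tau S(x))$ and $b=(2M+1)^{-1/2}$. For $0\le t\le T$, set

$$\chi_t(x)=\chi\Bigg(\Big(\sum_{|j|>t}(|z_j|-b)_+^2\Big)^{1/2}\Bigg).$$

These functions are $C^1$. The Jacobian of $x/S(x)$ has norm at most $1/S(x)$, so $\|\nabla\chi_t\|\le2/(\tau S(x))$.

Let $a_j=1$ for $|j|\le1$, and $a_j=\chi_{\min\{|j|-2,T\}}(x)$ otherwise. Define

$$Y_j=a_jy_j,\qquad\tilde f(x)=\phi(Y)+\tfrac\nu2\|x\|^2.$$

We show that, for every $x$,

$$\|\nabla\tilde f(x)-\nabla f(x)\|\le200\beta\|\nabla f(x)\|.\tag{7}$$

Whenever $\chi_t(x)=1$, its gradient vanishes at $x$. If this holds for all $t\le T$, the left side of (7) is zero.

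Otherwise let $t$ be the least index with $\chi_t(x)<1$, and put $G=\|\nabla f(x)\|$. Then $\|(I-P_t)z\|\le2+b\sqrt{2M+1}=3$. By (6),

$$\|(I-P_t)y\|\le3\tau S(x)\le3\beta G.$$

For $|j|\le t+1$ we have $a_j=1$ and $\nabla a_j=0$. Hence $y$, $Y$ and $P_ty$ are pairwise within $3\beta G$. Since $\nabla\phi(y)+\nu y=U^\top\nabla f(x)$, we get

$$\|\nabla\phi(P_ty)+\nu P_ty\|\le G+15\beta G\le2G.$$

Apply Lemma 1(i) to $P_ty$, and use that $\nabla\phi$ is $4$-Lipschitz. The vector $v=(I-P_{t+1})\nabla\phi(Y)$ then satisfies $\|v\|\le10\beta G+12\beta G$. The chain rule gives

$$\nabla\tilde f-\nabla f=U(\nabla\phi(Y)-\nabla\phi(y))-\sum_{|j|>t+1}(1-a_j)v_ju_j+\sum_{|j|>t+1}y_jv_j\nabla a_j.$$

The three terms have norms at most $12\beta G$, $\|v\|$ and $6\|v\|$, the last by Cauchy–Schwarz. Their sum is at most $166\beta G$, which proves (7).

Let $\xi=(B,B')$ consist of independent Bernoulli variables with means $p_1$ and $p_2$. Set

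$$F(x,\xi)=\frac B{p_1}\tilde f(x)+\frac{B'}{p_2}\big(f(x)-\tilde f(x)\big).$$

Its mean is $f$, and its gradient is unbiased. By (7), $\|\nabla\tilde f\|\le2\|\nabla f\|$. The gradient variance is therefore

$$(p_1^{-1}-1)\|\nabla\tilde f\|^2+(p_2^{-1}-1)\|\nabla f-\nabla\tilde f\|^2\le\sigma_1^2\|\nabla f\|^2.$$

So Assumptions 2 and 3 hold.

### C.3 The Unfavourable Event

Draw $U$ uniformly, and let $n_i=B_1+\dots+B_i$. Let $\mathcal E$ be the event that $n_N\le T$ and all the $B_i'$ vanish. By Markov's inequality and independence,

$$\mathbb P(\mathcal E)\ge\tfrac12(1-p_2)^N\ge\tfrac12\exp(-80000\beta^2N/\sigma_1^2).$$

Fix Bernoulli outcomes in $\mathcal E$, and fix the method's random seed. Let $U^{(n)}$ be $U$ with the columns $|j|>n$ replaced by zero. Consider an auxiliary run in which round $i$ is answered by $(B_i/p_1)\tilde f$, with $\tilde f$ built from $U^{(n_i)}$ instead of $U$.

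Give the queries of round $i$ the index $n=n_{i-1}$, and give the output the index $n=n_N$. A point $x$ of index $n$ is a function of $U^{(n)}$. Given $U^{(n)}$, each remaining column is uniform on the unit sphere of a subspace of dimension at least $d-2M-1$. Chebyshev's inequality gives

$$\mathbb P\big[|z_j(x)|\ge b\big]\le\frac1{b^2\tau^2(d-2M-1)}\qquad(|j|>n).$$

Take $d$ large. By a union bound, with probability at least $1/2$ every point $x$ of the auxiliary run satisfies $|z_j(x)|<b$ for all $|j|$ above its index.

On this event the real and auxiliary runs agree. A round with $B_i=0$ returns zero in both. In a round with $B_i=1$, a query has index $n\le T-1$. In a neighbourhood of that query, no $\chi_t$ depends on the coordinates $|j|>n$, and $a_j=0$ for $|j|\ge n+2$. So the functions built from $U$ and from $U^{(n+1)}$ coincide there. Induction on the rounds gives the agreement.

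The output therefore satisfies the hypothesis of (6). Since $q\ge1/2$,

$$f(\hat x)-f(x^*)\ge\frac{\nu r^2}{18}\ge\frac{\Delta}{36\kappa}q^{2T}.$$

We have $2T\le32N/\rho$. Also, (5) and $1/(2s)\ge(1+\beta)/2$ give $\log(1/q)\le10\kappa^{-(1+\beta)/2}$. Thus (3) holds on average over $U$, and hence for some fixed $U$. □

**Complexity Analysis.** We deduce the lower bound in Corollary 1. For a successful method, either the error threshold in (3) is at most $\varepsilon$, or the right side of (3) is at most $\delta$. Under the hypotheses of the corollary, this gives

$$N\gtrsim\rho\min\left\{\kappa^{(1+\beta)/2}\ell,\ K/\beta^2\right\}\qquad\text{for all }0<\beta\le1/200.$$

Letting $\beta\to0$ gives $N\gtrsim\rho\sqrt\kappa\,\ell$. For $\beta=6\lambda/\Lambda$, the first entry equals $\Lambda^3\sqrt\kappa\,\ell\ge\Lambda^2K$, so $N\gtrsim\rho\Lambda^2K/\lambda^2$. The upper bound in the corollary is Theorem 2. □

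## D Proof of Theorem 2

Each probe has a relative error $\eta_i$. Concentration controls only $\sum_i\min\{\eta_i,1\}$, because a run of unlucky samples can hide a very large gradient. The audits turn this into a bound on $\sum_i\eta_i^p$ over the entries that survive. Lemma 1(ii) then gives convergence. Taking $p$ close to $1$ keeps $\Gamma^p$ of the same order as $\Gamma$, which is what makes the audits affordable.

**Parameters.** Take $\beta=1/\Lambda$ and $p=\lambda/(\lambda-1)\le3/2$. The gain in Lemma 1(ii) is then $\Gamma=C\Lambda\lambda$, and $\Gamma^p\asymp\Lambda\lambda$. Let $C_3\ge1$ be the absolute constant in (12) below. Let $\theta$ be the largest negative power of two with

$$C_3\theta\Gamma^p\le1/100.\tag{8}$$

Thus $\theta\asymp1/(\Lambda\lambda)$. Set

$$a=4L\theta^4,\qquad\nu=\frac\mu{4a},\qquad\gamma=\frac{\sqrt{2\Delta/\mu}}{1-q}.$$

For large $\kappa$ we have $\theta\le1/32$ and $\mu\le a\le L$. Let $T$ be the least power of two above $C_4\theta^2\sqrt\kappa\,\ell+K+2$, where $C_4$ is a large absolute constant. Then $1/\theta\le T\le\kappa^3$ for large $\kappa$.

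Every call to a subroutine uses fresh samples.

### D.1 Probes

The first lemma combines median-of-means estimates by Lepski's method; compare [DLLO16].

**Lemma 2.** *From $\mathcal O(\rho\theta^{-2})$ samples at $x$, one can compute a vector $\hat g$ whose relative error $\mathsf e=\|\hat g-\nabla f(x)\|/\|\hat g\|$, with $0/0=0$, satisfies*

$$\mathbb E\exp\left(\frac{\min\{\mathsf e,1\}}{8\theta}\right)\le4,\qquad\mathbb P[\mathsf e\le8\theta]\ge\frac45.$$

*Proof.* Let $g=\nabla f(x)$, and draw $\lceil2000\rho\rceil\theta^{-2}$ samples. For each level $h\in\{\theta,2\theta,4\theta,\dots,1/16\}$, split them into $(h/\theta)^2$ equal groups. Let $v_h$ be the robust centre of the group means.

Call level $h$ accurate if $\|v_h-g\|\le h\|g\|$. By Chebyshev's inequality, (F1) and (F2), it is inaccurate with probability at most $e^{-2(h/\theta)^2}$. Output $\hat g=v_h$ for the least $h$ such that $\|v_h-v_{h'}\|\le3h'\|v_{h'}\|$ for all levels $h'\ge h$.

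Let $h_*$ be twice the largest inaccurate level, or $\theta$ if there is none. If $h_*\le1/16$, then $h_*$ meets the selection condition. Comparing $\hat g$ with $v_{h_*}$ gives $\|\hat g-g\|\le5h_*\|g\|$, and hence $\mathsf e\le8h_*$. Otherwise $h_*=1/8$. In both cases $\min\{\mathsf e,1\}\le8h_*$. Summing over $k=1,2,4,\dots$, we obtain

$$\mathbb Ee^{h_*/\theta}\le e+\sum_ke^{2k-2k^2}\le4,\qquad\mathbb P[h_*>\theta]\le\sum_ke^{-2k^2}\le\frac15.\qquad\square$$

**Lemma 3.** *Let $\phi(y)=f(y)+\frac a2\|y-x\|^2$, let $x^\circ$ be its minimizer, and let $G=\|\nabla f(x^\circ)\|$. From $\mathcal O(\rho\theta^{-2}\log(1/\theta))$ samples, one can compute $\bar x$ such that $\|\nabla\phi(\bar x)\|\le\theta G$ with probability at least $3/4$.*

*Proof.* We run a standard accelerated iteration and average its last iterates. Put $\alpha=\theta^2$ and $c=1/704$, so that $a=4L\alpha^2$. Starting from $v=z=x$, iterate

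$$y=\frac{v+\alpha z}{1+\alpha},\qquad v^+=y-\frac{\tilde g}{2L},\qquad z^+=(1-\alpha)z+\alpha\Big(y-\frac{\tilde g}a\Big).$$

Here $\tilde g$ is $a(y-x)$ plus the mean of $\lceil\rho/c\rceil$ stochastic gradients at $y$. It is unbiased for $g=\nabla\phi(y)$. Strong convexity gives

$$\|\nabla f(y)-\nabla f(x^\circ)\|\le\|g\|+a\|y-x^\circ\|\le2\|g\|.\tag{9}$$

So the variance $V$ of $\tilde g$ is at most $c(8\|g\|^2+2G^2)$.

The function $\phi$ is $2L$-smooth and $a$-strongly convex. Conditionally on the past, we therefore have

$$\mathbb E\phi(v^+)\le\phi(y)-\frac{\|g\|^2-V}{4L}$$

and

$$\begin{aligned}\frac a2\mathbb E\|z^+-x^\circ\|^2\le{}&(1-\alpha)\frac a2\|z-x^\circ\|^2-\alpha(\phi(y)-\phi(x^\circ))\\&-\alpha(1-\alpha)\langle g,z-y\rangle+\frac{\|g\|^2+V}{8L}.\end{aligned}$$

Let $\Phi=\phi(v)-\phi(x^\circ)+\frac a2\|z-x^\circ\|^2$. Add the two inequalities, and use $\phi(y)\le\phi(v)-\langle g,v-y\rangle$ and $(v-y)+\alpha(z-y)=0$. This gives

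$$\mathbb E\Phi^+\le(1-\alpha)\Phi-\frac{\|g\|^2}{16L}+\frac{cG^2}L.$$

Since $\|x-x^\circ\|=G/a$, initially $\Phi\le G^2/(2\alpha^2a)$. After $\lceil\alpha^{-1}\log(1/(c\alpha^3))\rceil$ iterations, and at all later times, $\mathbb E\Phi\le5c\alpha G^2/a$.

Run $k=1/\alpha$ further iterations, and let $\bar x$ be the mean of their points $y$. Summing the recursion over them gives $\sum\mathbb E\|g\|^2\le36kcG^2$. The errors $\tilde g-g$ are martingale differences, so their mean has second moment at most $8c\alpha G^2$.

Moreover, $(v^++z^+)-(v+z)=-(\alpha/a+1/(2L))\tilde g$. Hence the mean of the vectors $\tilde g$ has norm at most $a$ times the norm of the net change in $v+z$. Since $\|v-x^\circ\|^2+\|z-x^\circ\|^2\le2\Phi/a$, its second moment is at most $80c\alpha G^2$.

Because $\phi$ is quadratic, $\nabla\phi(\bar x)$ is the mean of the vectors $g$. Thus $\mathbb E\|\nabla\phi(\bar x)\|^2\le176c\alpha G^2=\theta^2G^2/4$. Markov's inequality finishes the proof. □

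**Definition of Probe$(x)$.** An *attempt* computes $\bar x$ by Lemma 3, and then estimates $\nabla f(\bar x)$ by Lemma 2. It succeeds if

$$\|\hat g-a(x-\bar x)\|\le12\theta\|\hat g\|.$$

Probe repeats attempts until one succeeds, and returns that $\bar x$.

Each attempt succeeds with conditional probability at least $1/2$. Indeed, suppose that $\|\nabla\phi(\bar x)\|\le\theta G$ and $\mathsf e\le8\theta$. Then (9) gives $G\le2\|\nabla f(\bar x)\|\le4\|\hat g\|$, and the test is passed.

For an entry $(\bar x_i,u_i,r_i)$ of the list, define

$$\eta_i=\frac{\|\nabla f(\bar x_i)-au_i\|}{ar_i},\qquad Z_i=\frac{\nabla f(\bar x_i)}{ar_i}.$$

A successful attempt has $\|\hat g\|\le2a\|u_i\|$. If $\mathsf e_i$ is the relative error of its estimate, it follows that

$$\min\{\eta_i,1\}\le2\min\{\mathsf e_i,1\}+24\theta,\qquad\big|\eta_i-\|Z_i\|\big|\le1.\tag{10}$$

### D.2 Audits

The next lemma uses exponential rescaling, a device from norm sketching [And17].

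**Lemma 4.** *For a set $Q$ of entries, let $S=(\sum_{i\in Q}\|Z_i\|^p)^{1/p}$. There is an absolute constant $C_1\ge1$ with the following property. For every integer $v\ge1$, one can use $\mathcal O(\rho v)$ samples to compute $\hat S$ that lies in $[S/C_1,C_1S]$ with probability at least $1-e^{-2v}$.*

*Proof.* Let $\zeta_i=N_iX_i^{-1/p}$, where the $N_i$ are standard normal, the $X_i$ are standard exponential, and all are independent. Put $Y=\sum_i\zeta_iZ_i$.

Almost surely $b=\sum_i\zeta_i/(ar_i)$ is nonzero. Since $\nabla f$ is affine,

$$Y=b\,\nabla f\Big(b^{-1}\sum_i\frac{\zeta_i\bar x_i}{ar_i}\Big).$$

So $\mathcal O(\rho)$ samples at a single point determine $\|Y\|$ within a factor $2$, with probability at least $0.999$.

If $S=0$, then $Y=0$. Otherwise let $m_i=\|Z_i\|X_i^{-1/p}$. The variable $(S/\max_im_i)^p$ is standard exponential. For $B\ge1$, we thus have $S/B\le\max_im_i\le BS$ except with probability $e^{-B}+1/B$.

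Given the $X_i$, the projection of $Y$ on the direction of the $Z_i$ with the largest $m_i$ is Gaussian, with standard deviation at least $\max_im_i$. Hence $\|Y\|\ge\max_im_i/B$ except with probability $1/B$.

In the other direction, summing over the nonzero $Z_i$ and using $p\le3/2$,

$$\mathbb E\sum_im_i^2\mathbf 1\{m_i\le BS\}\le\sum_i\|Z_i\|^2\int_{(\|Z_i\|/(BS))^p}^\infty x^{-2/p}\,dx\le3BS^2.$$

By Markov's inequality, the event that $\max_im_i\le BS$ and $\|Y\|>BS$ has probability at most $3/B$.

For a large absolute $B$, we conclude that $S/B^2\le\|Y\|\le BS$ with probability at least $0.999$. Take the median of $v$ independent repetitions and apply (F1). □

**Definition of Audit$(Q)$.** Apply Lemma 4 with $v=|Q|/\theta$, and accept if $\hat S\le C_1(5|Q|)^{1/p}$. Call the audit *sound* if $\hat S\in[S/C_1,C_1S]$. With $C_2=5C_1^3$, a sound audit satisfies

$$\text{rejection}\ \Rightarrow\ S^p>5|Q|,\qquad\text{acceptance}\ \Rightarrow\ S^p\le C_2|Q|.\tag{11}$$

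### D.3 The Surviving Entries

Checking and rewinding at many scales is an idea from interactive coding [Sch92]. Here the checks detect only large total errors, so we must also bound what they miss.

We abort the algorithm, and output $0$, if it would start more than $2T$ probes or more than $16T$ attempts. Each entry takes part in at most one audit of each size, so there are at most $4T$ audits. Each of the following statements fails with probability at most $e^{-T}$.

1. The limit on attempts does not prevent the completion of $2T$ probes. This follows from the Azuma–Hoeffding inequality.
2. The sum of $\min\{\mathsf e,1\}$ over all attempts is at most $264\theta T$. This follows from Lemma 2 and (F3).
3. The sum of $|Q|$ over all unsound audits is at most $9\theta T$. This follows from Lemma 4 and (F3), applied to $(|Q|/\theta)\mathbf 1\{\text{unsound}\}$.

Since $3e^{-T}\le\delta$, we may assume all three. By (10), the sum of $\min\{\eta_i,1\}$ over all entries ever created is at most $576\theta T$.

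Call an entry *false* if $\eta_i>1$. *Mark* an audited block if its audit is unsound, or if it consists of a single false entry. The sizes of all marked blocks in the run sum to at most $600\theta T$.

The *parent* of a block is the dyadic block of twice its size that contains it. If a marked block $Q'$ has an unmarked parent that was accepted, then (11) gives

$$\sum_{i\in Q'}\|Z_i\|^p\le2C_2|Q'|.\tag{$*$}$$

**Few entries are deleted.** We claim that every rejected block $Q$ contains marked blocks of total size at least $|Q|/(2C_2)$. This is clear if $Q$ or one of its halves is marked.

Otherwise the audit of $Q$ is sound, so $\sum_{i\in Q}\|Z_i\|^p>5|Q|$. By (10), an entry that is not false contributes at most $4$. The false entries therefore contribute more than $|Q|$. They are covered by the maximal marked sub-blocks of $Q$. The parent of each such sub-block is an unmarked proper sub-block of $Q$, and it has already been accepted. Summing $(*)$ over these sub-blocks proves the claim.

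Rejected blocks are disjoint, because their entries are deleted. So at most $1200C_2\theta T\le T$ entries are ever deleted, for large $\kappa$. Starting probe number $2T+1$ would require more than $T$ deletions. Hence the algorithm does not abort.

**The final list is accurate.** All dyadic blocks of the final list were accepted. The whole list is unmarked, since $T>600\theta T$. Summing $(*)$ over its maximal marked blocks shows that its false entries satisfy $\sum\|Z_i\|^p\le1200C_2\theta T$.

For a false entry, (10) gives $\eta_i^p\le2\|Z_i\|^p+2$. For any other entry, $\eta_i^p\le\min\{\eta_i,1\}$. Therefore

$$\sum_{i\in\text{final list}}\eta_i^p\le C_3\theta T,\qquad C_3=2400C_2+1200.\tag{12}$$

### D.4 Convergence

The state of the algorithm is determined by the list, so we need only consider the final list. Let $x_n$ be the output, and put

$$\mathsf M=\nabla^2f\,(\nabla^2f+aI)^{-1}.$$

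Its spectrum lies in $[2\nu,1]$. In the notation of Lemma 3, $x-x^\circ=\mathsf M(x-x^*)$.

Set $x_t=\hat u_t=0$ for $t<0$, and define

$$y_t=\frac{x_t-x^*}{\gamma q^t},\qquad G_t=\mathsf My_t,\qquad E_t=\frac{\hat u_t}{\gamma q^t}-G_t.$$

For all $t<n$, the update rule reads $\sum_{k\ge0}c_kq^{k-1}x_{t+1-k}-\nu x_t+\hat u_t=0$. By (1), this identity is unchanged when $x^*$ is subtracted from every iterate. Dividing by $\gamma q^t$ gives (2). Since $\|x^*\|\le\sqrt{2\Delta/\mu}$, the choice of $\gamma$ gives $\sum_{t<0}\|E_t\|\le1$.

For an entry $i$ of step $t$, let $U_i=u_i/(\gamma q^t)$. Its weight is $(1+\|U_i\|)^{-p}$. Strong convexity of the proximal problem gives $\|u_i-\mathsf M(x_t-x^*)\|\le\eta_ir_i$, that is,

$$\|U_i-G_t\|\le\eta_i(1+\|U_i\|).\tag{13}$$

The weights of a completed step sum to at least $1$. Jensen's inequality and (13) therefore give $\|E_t\|^p\le\sum_{i\in\text{step }t}\eta_i^p$. Lemma 1(ii), (12) and (8) now yield

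$$\sum_{t\le n}\|G_t\|^p\le\Gamma^p(1+C_3\theta T)\le T/50.\tag{14}$$

We next show that many steps were completed. If $\eta_i\le1/2$, then (13) gives $1+\|U_i\|\le2(1+\|G_t\|)$. Such an entry has weight at least $1/(8+8\|G_t\|^p)$, so step $t$ contains at most $9+8\|G_t\|^p$ of them. By (12) and (8), at most $T/25$ entries have $\eta_i>1/2$. Counting the final list,

$$T\le9(n+1)+\frac{8T}{50}+\frac T{25},$$

and hence $n\ge T/20$.

By (14), $\|G_n\|\le T$, so $\|x_n-x^*\|\le T\gamma q^{T/20}/(2\nu)$. Since $\beta=1/\log\kappa$ and $\nu\ge1/(4\kappa)$, inequality (5) gives

$$1-q\gtrsim\sqrt\nu=\frac1{4\theta^2\sqrt\kappa}.$$

Smoothness and $T\le\kappa^3$ then give, for absolute constants $C',c'>0$,

$$f(x_n)-f(x^*)\le\Delta\,\kappa^{C'}\exp\left(-\frac{c'T}{\theta^2\sqrt\kappa}\right).$$

Since $\ell\ge2\Lambda$, the right side is at most $\varepsilon$ when $C_4$ is large enough.

**Complexity Analysis.** Because of the abort rule, the following counts hold on every run. The attempts use $\mathcal O(T\rho\theta^{-2}\log(1/\theta))$ samples. The audits of each size use $\mathcal O(T\rho/\theta)$ samples, and there are $\mathcal O(\Lambda)=\mathcal O(1/\theta)$ sizes. Substituting $T\lesssim\theta^2\sqrt\kappa\,\ell+K$ and $\theta\asymp1/(\Lambda\lambda)$ gives a total of

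$$\mathcal O\left(\rho\left(\lambda\sqrt\kappa\,\ell+\lambda^3\Lambda^2K\right)\right).\qquad\square$$
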